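# The Shape of Principal Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**—A principal curve of length $L$ minimizes the expected squared distance to a random vector among all curves of length at most $L$. Such curves exist and can be learned from data, but little is known about their shape. We show first that, in every dimension, a principal curve never meets itself unless it carries the whole distribution. We then study long principal curves in the plane. For a class of densities that includes all nondegenerate Gaussians, they look like equally spaced parallel lines near most points. Our main theorem describes their global form when the density is smooth, positive, and rotationally symmetric on a disc. The number of defects in the line pattern then stays bounded as $L\to\infty$, and the curve is asymptotically a union of finitely many spirals with an explicit equation. The minimum distortion is determined up to an error $O(L^{-4})$.

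**Index Terms**—Principal curves, length constraint, vector quantization, high-resolution theory, pattern formation, spirals.

## 1 INTRODUCTION

Let $X$ be a random vector in $\mathbb R^d$ with finite second moments. Its first principal component is its best summary by a straight line. Hastie and Stuetzle [1] allowed the line to bend, and asked for a smooth, nonintersecting, self-consistent curve. Kégl, Krzyżak, Linder, and Zeger [2] (hereafter KKLZ) replaced self-consistency by optimality. For a curve $f$ with image $G_f$ and length $l(f)$, let
$$\Delta(f)=E\operatorname{dist}(X,G_f)^2 .$$
A *principal curve of length $L$* minimizes $\Delta(f)$ subject to $l(f)\le L$. We write $\Delta^*(L)$ for the minimum.

KKLZ proved that these curves exist and can be estimated consistently. They also noted two gaps. The curves might intersect themselves, and their appearance was unknown for even the simplest continuous distributions.

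Lu and Slepčev [3], for a penalized version, and Delattre and Fischer [4] have since shown that principal curves have finite total curvature, and have excluded self-intersections in the plane. For the related problem in which connected sets replace curves, Mosconi and Tilli [5] found the leading term of the distortion as $L\to\infty$ and the limiting distribution of length. These quantities do not determine a shape, since any patchwork of regions filled with suitably spaced lines is optimal to leading order. Exact minimizers are known when the support is precisely filled by a tube around the curve [6], [7], [8].

In this paper we address both gaps. Section 2 shows that self-intersections do not occur in any dimension, apart from the degenerate case $\Delta^*(L)=0$. Section 3 describes long principal curves in the plane, first locally (Theorem 2) and then globally (Theorem 3). Theorem 3, the main result, says that for rotationally symmetric densities on a disc they are spirals. This covers the uniform distribution and the isotropic Gaussian conditioned on any centered disc. No symmetry or smoothness is imposed on the competing curves. The proofs are in the appendices.

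## 2 PRINCIPAL CURVES ARE SIMPLE

All curves are parametrized by arc length. If $\Delta^*(L)>0$, every principal curve of length $L$ has length exactly $L$ [4].

**Theorem 1.** *Let $E|X|^2<\infty$, $L>0$, and $\Delta^*(L)>0$. Then every principal curve $f:[0,L]\to\mathbb R^d$ of length $L$ is injective.*

The proof is given in Appendix A. The hypothesis $\Delta^*(L)>0$ holds whenever $d\ge2$ and $X$ has a density. The intersecting minimizers mentioned by KKLZ therefore arise only for distributions concentrated on the curve.

## 3 LONG PRINCIPAL CURVES IN THE PLANE

We identify $\mathbb R^2$ with $\mathbb C$ and write $B(x,r)$ for an open disc. For a density $p$ and a length $L$, put
$$w=p^{1/3},\qquad W=\int w,\qquad \varepsilon=\frac{W}{2L},\qquad \rho(x)=\frac{\varepsilon}{w(x)} .$$

### 3.1 Stripes

**Definition 1.** *A closed set is $\delta$-striped at $x$ if, on $B(x,\rho(x)/\delta)$, its distance function differs by at most $\delta\rho(x)$ from that of a family of parallel lines with spacing $2\rho(x)$.*

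**Theorem 2.** *Let $p$ be smooth and positive on $\mathbb R^2$, with $p(x)\le Ce^{-c|x|}$ for some $c,C>0$. Let $f_L$ be principal curves of length $L\to\infty$. Then $L^2\Delta^*(L)\to W^3/12$, and for every $\delta>0$,*
$$P\{G_{f_L}\text{ is $\delta$-striped at }X\}\to1 .$$

The limit of $L^2\Delta^*(L)$ is the counterpart of the formula in [5]. The new part is the local structure.

### 3.2 Spirals

Now let $p$ be supported on the closed unit disc $D$, and define
$$F(r)=\frac1W\int_{D\cap B(0,r)}w .$$

**Theorem 3.** *Let $p$ be smooth, positive, and rotationally symmetric on $D$, and zero outside $D$.*

1. *$\Delta^*(L)=\dfrac{W^3}{12L^2}+O(L^{-4})$.*
2. *For every $\delta>0$ there is a $K$ with the following property. For all large $L$, every principal curve of length $L$ is $\delta$-striped at all points of $B(0,1-K/L)$ outside $K$ discs of radius $K/L$.*
3. *Every sequence of principal curves $f_L$ with $L\to\infty$ has a subsequence along which*
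$$\sup_{0\le s\le1}\big|F(|f_L(Ls)|)-h(s)\big|\to0,\qquad \int_0^1\Big|f_L'(Ls)-\sigma(s)\,\frac{i f_L(Ls)}{|f_L(Ls)|}\Big|\,ds\to0 .$$
*Here $h:[0,1]\to[0,1]$ is continuous, preserves Lebesgue measure, and consists of finitely many linear pieces with nonzero integer slopes. The sign $\sigma\in\{-1,1\}$ is constant on each piece.*

On a piece of slope $\pm m$, the curve circles the origin in a fixed direction a number of times of order $L$. It advances on average by $m$ line spacings per turn, so it is one arm of an $m$-armed spiral. For example, $h(s)=s$ describes a single spiral and $h(s)=|2s-1|$ a double spiral. For the uniform distribution the spacing is constant, and the limiting equation is that of Archimedes. For a truncated standard Gaussian the spacing at radius $r$ is proportional to $e^{r^2/6}$.

**Remark (Connection with vector quantization).** For optimal planar quantizers, all but a vanishing fraction of the cells are nearly regular hexagons [9]. Theorem 2 is the analogue for curves. Theorem 3 is much stronger: the disc contains order $L^2$ regions of the size of the line spacing, and only boundedly many are defective.

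### 3.3 Method of Proof

We write $\Delta(f)$ as its leading term plus the integral of a nonnegative *defect density*. This refines the upcrossing proof of the Hotelling–Naiman tube inequality due to Johnstone and Siegmund [10]. An explicit spiral shows that the total defect of a principal curve is that of boundedly many cells. Its turns change radius inside a parabolic region, as the layers of a smectic crystal do near a dislocation [11].

Hairpin turns have no defect, so this bound does not count them. We classify the defect-free patterns, which are planar relatives of the sphere-filling curves in [7], and count the hairpins by a winding number. At larger scales, the curves orthogonal to the stripes become geodesics of the metric $w|dx|$, much as in the zero-energy states of [12], [13]. The boundary forces these geodesics to be radial.

## 4 CONCLUSION

The length constraint alone restores the nonintersection property asked for by Hastie and Stuetzle. For rotationally symmetric densities on a disc, it also forces long principal curves to be spirals.

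Two questions are not settled here. We do not determine the number of arms, which depends on the $L^{-4}$ term. For the untruncated Gaussian we prove only Theorems 1 and 2, because our bound on the total defect does not extend to the tail.

## APPENDIX A

**Proof of Theorem 1.** Extend $f'$ by zero outside $[0,L]$. We use the following first-order condition from [4]. The distributional derivative $f''$ is a finite vector measure. There are $\lambda>0$ and a random index $T\in[0,L]$ such that $V=X-f(T)$ satisfies $|V|=\operatorname{dist}(X,G_f)$ and
$$\lambda f''(B)=-E[V\,1_{\{T\in B\}}]\quad\text{for all Borel sets }B. \tag{A.1}$$
The atoms of $f''$ are the two endpoints and the corners.

Let $I,I'$ be disjoint closed subintervals of $[0,L]$, and let $S_\delta=\{t\in I:\operatorname{dist}(f(t),f(I'))\le\delta\}$. We claim that
$$|f''|(S_\delta)\le C\delta\quad\text{for all }\delta\ge0. \tag{A.2}$$
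It suffices to treat small positive $\delta$. Take a smooth $\chi$ equal to $1$ on $I$ and $0$ on $I'$. For a coordinate vector $e$, let $g=\chi e-cf$, with $c$ chosen so that $\int\langle f',g'\rangle=0$. Put $\eta=3d\delta$.

The curves $f\pm\eta g$ have length at most $L+C\eta^2$. Scaling them by $1-O(\eta^2)$ makes them admissible and changes $\Delta$ by $O(\eta^2)$. Hence
$$Q=\operatorname{dist}(X,G_{f+\eta g})^2+\operatorname{dist}(X,G_{f-\eta g})^2-2|V|^2$$
satisfies $EQ\ge-C\eta^2$.

Using the index $T$ on both curves gives $Q\le C\eta^2$. If $T\in S_\delta$, choose $T'\in I'$ such that $b=f(T)-f(T')$ has $|b|\le\delta$. Then $g(T)-g(T')=e-cb$. Using $T$ on one curve and $T'$ on the other, in the better order, gives
$$Q\le-2\eta|\langle V,e\rangle|+3\delta|V|+C\eta^2 .$$
Averaged over the $d$ coordinate vectors, the right side is at most $-3\delta|V|+C\eta^2$. Thus $E[|V|1_{\{T\in S_\delta\}}]\le C\delta$, and (A.1) gives (A.2).

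Suppose $f(a)=f(b)$ with $a<b$. By (A.2) with $\delta=0$, neither $a$ nor $b$ is an endpoint or a corner. Traversing $[a,b]$ backwards gives another principal curve, which likewise has no corner at $a$. Therefore $f'(a)=-f'(b)$.

Let $z(t)=f(a-t)-f(b+t)$. Applying (A.2) to $[0,a]$ and $[b,L]$, in both orders, we obtain
$$|z'(t)|\le|f''|([a-t,a])+|f''|([b,b+t])\le C\max_{s\le t}|z(s)| .$$
By Gronwall's inequality, $z$ vanishes up to $t=\min(a,L-b)$. So an endpoint is a double point, which we have excluded. □

## APPENDIX B

### Defects and Perfect Patterns

Let $D$ be a closed disc. Extend $w|_D$ to a smooth positive function on the plane that is constant outside a compact set. Let $\varepsilon>0$ be small and put $\rho=\varepsilon/w$.

For a curve $f$, let $u(x)=\operatorname{dist}(x,G_f)$, and let $N(x,r)$ be the number of components of $\{t:|f(t)-x|<r\}$. The *defect density* is
$$e=w^3\Big[1_D\,(u^2-\rho^2)_+ +1_{D^c}\,(\rho^2-u^2)_+ +\int_0^{\rho}(N(\cdot,r)-1)_+\,2r\,dr\Big].$$
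Its three terms measure gaps, spill over the boundary, and overlaps.

**Lemma 1.** *For every curve $f$ of finite length,*
$$\int_Du^2w^3=\varepsilon^2\int_Dw-\frac43\varepsilon^3l(f)+\int e+O\big(\varepsilon^4+\varepsilon^5l(f)\big). \tag{B.1}$$
*Moreover, the length of $f$ inside $B(x,\rho(x))$ is at most $C\varepsilon+C\varepsilon^{-3}\int_{B(x,3\rho(x))}e$.*

**Proof.** Let $H(x,t)=(\rho(x)^2-|x-f(t)|^2)_+$ and $l=l(f)$. Counting level crossings in $t$ gives
$$(\rho^2-u^2)_+ +\int_0^\rho(N-1)_+\,2r\,dr=\frac12\Big(H(x,0)+H(x,l)+\int_0^l|\partial_tH|\,dt\Big). \tag{B.2}$$
Multiply by $w^3$ and integrate in $x$. The end terms contribute $O(\varepsilon^4)$. For fixed $t$, with $y=f(t)$, the last term contributes
$$\int_{|x-y|<\rho(x)}w(x)^3\,|\langle x-y,f'(t)\rangle|\,dx .$$
In the unit direction $\theta$, this region has radius $\rho(y)(1+\langle\nabla\rho(y),\theta\rangle+O(\varepsilon^2))$. The first-order corrections to the radius and to $w^3$ are odd in $\theta$ and cancel. The integral is therefore $\frac43\varepsilon^3+O(\varepsilon^5)$.

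Now (B.1) follows from $u^2=\rho^2-(\rho^2-u^2)_++(u^2-\rho^2)_+$. Integrating (B.2) over $B(x,3\rho(x))$ only gives the local bound. □

A *perfect pattern* is a closed one-dimensional $C^{1,1}$ submanifold $Z\subset\mathbb R^2$, without boundary or compact components, such that

- $\operatorname{dist}(x,Z)\le1$ for all $x$;
- $\operatorname{dist}(z+sn,Z)=|s|$ whenever $z\in Z$, $n$ is a unit normal at $z$, and $|s|\le1$.

A line field is written as a unit complex number $\nu$ defined up to sign, so that $\nu^2$ is single valued.

**Lemma 2.** *The normal segments of a perfect pattern define a continuous line field $\nu$ off a set of at most two points, called poles.*

1. *If there is no pole, $Z$ consists of parallel lines with spacing $2$.*
2. *Each pole lies on the boundary of an open half-plane, its fan, in which $\nu$ is radial from the pole. The fans are disjoint, and outside them $\nu$ is parallel to their boundaries.*
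3. *Two poles are at least $2$ apart, and $\nu^2$ has winding number $1$ about each pole.*

**Proof.** Let $\operatorname{dist}(c,Z)=1$, and let $Y$ be the set of points of $Z$ nearest to $c$. Since $c$ maximizes the distance, $Y$ lies in no open semicircle.

Parametrize $Z$ by arc length with $z(0)\in Y$, and choose the normal $n(t)$ so that $c(t)=z(t)+n(t)$ has $c(0)=c$. Then $c'=(1-\kappa)z'$, where the curvature satisfies $|\kappa|\le1$. Let $[t_1,t_2]\ni0$ be the maximal interval on which $c(t)=c$. As $t\downarrow t_2$, the direction of $c(t)-c$ tends to $z'(t_2)$. Since $\operatorname{dist}(c(t),Z)=1$, every $y\in Y$ satisfies $\langle y-c,z'(t_2)\rangle\le0$. Similarly $\langle y-c,z'(t_1)\rangle\ge0$.

If $t_1=t_2$, it follows that $Y$ is an antipodal pair. Otherwise $Y$ is the circular arc $z([t_1,t_2])$, which must be a semicircle. In this case we call $c$ a pole. The open half-discs of different poles are disjoint, so the poles form a locally finite set.

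Off the poles, normal segments that meet are collinear. They therefore define a continuous line field whose trajectories are straight and end only at poles. All but countably many rays from a pole through its semicircle continue forever. By continuity, $\nu$ is radial in the whole half-plane. Different poles have disjoint fans, so there are at most two.

A trajectory that reaches a pole lies in its closed fan. Any other trajectory is a full line that enters no fan. This proves part 2. Without poles, all trajectories are disjoint full lines, which proves part 1.

Suppose the poles are $(0,0)$ and $(a,-b)$, with $a,b\ge0$ and fans $\{x_2>0\}$ and $\{x_2<-b\}$. By part 2, $Z$ contains the vertical segments from $(\pm1,0)$ to $(\pm1,-b)$. Hence $(2,-b)$ is at distance $1$ from $Z$. Since $(a+1,-b)\in Z$, we cannot have $0<a<2$. If $a=0$, then $Z$ has a compact component. So $a\ge2$. The winding number is read off from part 2. □

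Now consider curves $f=f_\varepsilon$ with $\varepsilon\to0$. A bounded sequence of points $x_\varepsilon$ is *quiet* if its distance to the endpoints of $f$ is $\gg\varepsilon$ and
$$\varepsilon^{-4}\int_{B(x_\varepsilon,R\varepsilon)}e\to0\quad\text{for every }R .$$

For Theorem 2, we put $G=G_f$ and keep $x_\varepsilon$ in a compact subset of the interior of $D$. For Theorem 3, we extend $w$ radially and put $\psi(r)=\int_0^rw(s)\,ds$. We then let $G$ be the union of $G_f$ and the exterior circles
$$\psi(|x|)=\psi(1)+(2j-1)\varepsilon,\qquad j\ge1 .$$

**Lemma 3.** *If $x_\varepsilon$ is quiet, a subsequence of $(G-x_\varepsilon)/\rho(x_\varepsilon)$ converges locally to a perfect pattern. Each component that comes from $f$ is traversed monotonically by a limit of rescaled arcs of $f$.*

**Proof.** After rescaling, Lemma 1 bounds the length of $f$ in each disc $B(0,R+1)$. This also bounds the number of passages through that disc which reach $B(0,R)$. By the Arzelà–Ascoli theorem, $f$ converges along a subsequence to a locally finite family of proper 1-Lipschitz curves $\gamma:\mathbb R\to\mathbb R^2$.

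No open unit disc meets two of these curves. Also, there are no $x$ and $t_1<t_2<t_3$ with
$$\max\{|\gamma(t_1)-x|,|\gamma(t_3)-x|\}<\min\{1,|\gamma(t_2)-x|\}. \tag{B.3}$$
Indeed, either event would give $N\ge2$ on a fixed open set of rescaled pairs $(x,r)$ with $r<1$, contradicting quietness. Taking $x=\gamma(t_1)$ in (B.3) shows that $\gamma$ traverses a simple curve monotonically.

Suppose a point at distance less than $1$ from $\gamma$ has two nearest points. Since (B.3) fails, the arc between them lies on a circle about that point. Moving the center slightly away from the midpoint of a short subarc then produces (B.3). So nearest points are unique at distances less than $1$.

The rescaled $D$ tends to the plane, a half-plane, or the empty set. By the gap term, the limit curves are within distance $1$ of every point of this set. By the spill term, they are at distance at least $1$ from its complement. The exterior circles fill the complement with lines of spacing $2$, beginning at distance $1$ from its boundary.

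The limit $Z$ is thus a topological 1-manifold of reach at least $1$, with $\operatorname{dist}(\cdot,Z)\le1$. A topological manifold of positive reach is $C^{1,1}$ [15], and its normal segments realize the distance up to the reach [14, Theorem 4.8]. Hence $Z$ is perfect. □

**Proof of Theorem 2.** Tile the plane by squares $Q$ of side $s$. Put $w_Q=\max_Qp^{1/3}$ and $W_s=\sum s^2w_Q$. For small $\eta$, place $\lceil sw_Q/(2\eta)\rceil$ parallel segments along the midlines of equal strips in each square meeting $B(0,\eta^{-1/4})$. Joining them gives a curve of length at most $W_s/(2\eta)+o(1/\eta)$ and distortion at most $\eta^2W_s/3+o(\eta^2)$. Since $W_s\to W$ as $s\to0$, we get $\limsup L^2\Delta^*(L)\le W^3/12$.

Apply (B.1) to $f_L$ with $\varepsilon=W/(2L)$. Letting $D$ grow gives the matching lower bound. It also gives
$$\limsup\varepsilon^{-2}\int_De\le W-\int_Dw .$$
On a fixed compact set, $e$ does not depend on the larger disc $D$, so its integral there is $o(\varepsilon^2)$. By Markov's inequality, we can discard a subset of area $o(1)$ so that every sequence of remaining points is quiet.

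By Lemma 2, a perfect pattern is $\delta/2$-striped, with $\rho=1$, outside at most two discs whose radius depends only on $\delta$. By Lemma 3, the proportion of points of $B(x_\varepsilon,R\varepsilon)$ at which $G_{f_L}$ is not $\delta$-striped is therefore at most $C_\delta R^{-2}+o(1)$, for quiet $x_\varepsilon$. Average over the center and let $R\to\infty$. □

## APPENDIX C

### Proof of Theorem 3

From now on, $D$ is the unit disc and $w$ is radial.

**Lemma 4.** *$\Delta^*(L)\le W^3/(12L^2)+O(L^{-4})$.*

**Proof.** In this proof $\varepsilon$ is a free parameter. Define $r_1>\dots>r_J\ge\varepsilon$ by $\psi(r_j)=\psi(1)-(2j-1)\varepsilon$, with $J$ maximal. Put
$$k_j=\frac{r_j(1-r_j)}{\varepsilon},\qquad \omega_j=\frac{\varepsilon\sqrt{k_j}}{r_j}\le1 .$$
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The curve first runs once around the circle of radius $r_1$. It then follows the turns
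$$r=r_j+(r_{j+1}-r_j)\,\chi(\alpha/\omega_j),\qquad0\le\alpha\le2\pi,\quad 1\le j<J .$$

The $j$th transition, $0\le\alpha\le\omega_j$, has length $O(\varepsilon\sqrt{k_j})$. Its slope relative to the circles is $O(k_j^{-1/2})$, and its curvature is $O(1/(\varepsilon k_j))$. Also $\omega_{j+1}/\omega_j=1+O(1/k_j)$.

Remove discs of radius a large multiple of $\varepsilon$ about the points $0$ and $1$. The curve has length $O(\varepsilon)$ near them, so by (B.2) they contribute $O(\varepsilon^4)$ to $\int e$.

For any other $x$ near radius $r_j$, put $\beta=\varepsilon+1/k_j$ if $x$ is within $O(\varepsilon)$ of the $j$th transition, and $\beta=\varepsilon$ otherwise. Near $x$ the curve consists of graphs over the polar angle with these properties:

- Consecutive radial gaps are $2\rho(x)(1+O(\beta))$, and the outermost graph lies at depth $\rho(1+O(\varepsilon))$ in $D$.
- The slopes are $O(\sqrt\beta)$, so the distance from $x$ to a graph is its radial offset times $1+O(\beta)$.
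- The curvatures are small compared with $1/\rho$, so each graph meets a disc of radius at most $\rho$ in at most one interval.

Thus $e(x)=0$ unless $x$ is within $O(\beta\varepsilon)$ of $\partial D$ or of a midline between two graphs. In that case $e(x)=O(\beta\varepsilon^2)$. Therefore
$$\int e\le C\varepsilon^4+C\varepsilon^3\sum_{j\le J}\big(\varepsilon^2+\varepsilon k_j^{-3/2}\big)=O(\varepsilon^4).$$

The length $l$ of this curve is of order $1/\varepsilon$. It is continuous in $\varepsilon$, except for jumps of size $O(\varepsilon)$ when $J$ changes. We may therefore choose $\varepsilon$ so that $L-C/L\le l\le L$. Since $\varepsilon^2W-\frac43\varepsilon^3l\le W^3/(12l^2)$, the lemma follows from (B.1). □

Now let $f$ be a principal curve and $\varepsilon=W/(2L)$. Lemmas 1 and 4 give part 1 of the theorem, together with
$$\int e\le C\varepsilon^4 . \tag{C.1}$$
The spill term shows that $G_f\subset B(0,1+C\varepsilon)$. By Lemma 1, there is a constant $M$ such that $f$ has length at most $M\varepsilon/2$ in every disc $B(x,\rho(x))$.

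Extend $f$ as a constant beyond $L$. Let $\bar u=\operatorname{dist}(\cdot,G)$, and define
$$v(t)=\frac{f(t+M\varepsilon)-f(t)}{M\varepsilon},\qquad q(x)=\text{the mean of }(\partial_1\bar u+i\,\partial_2\bar u)^2\text{ over }B\big(x,\tfrac{\rho(x)}{100}\big).$$
The function $q$ is $C/\varepsilon$-Lipschitz. Call $x$ *$\delta$-flat* if

- $G$ is $\delta$-striped at $x$, with lines of unit normal $n$;
- $|q-n^2|\le\delta$ on $B(x,\rho(x)/\delta)$;
- whenever $f(t)=x$, the vector $v(t)$ is not a real multiple of $\sqrt{q(x)}$.

The next lemma implies part 2 of the theorem.

**Lemma 5.** *For every $\delta>0$ there is a $K$ such that, for small $\varepsilon$, all points of $B(0,2)$ outside $K$ discs of radius $K\varepsilon$ are $\delta$-flat.*

**Proof.** In Lemma 3, the gradients of the distance functions converge wherever the limit has a unique nearest point, off the null set $Z$. So $q$ converges locally uniformly to the mean of $\nu^2$ over discs of radius $1/100$. At distance at least $1/4$ from the poles, this mean is within $1/10$ of $\nu^2$.

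Call $x$ *calm* if $B(x,R\varepsilon)$ contains no endpoint of $f$ and $\int_{B(x,R\varepsilon)}e\le\varepsilon^4/R$. For $R$ large enough and $\varepsilon$ small, every calm $x$ has the following two properties.

(a) If $|q(x)|\le1/2$, then $|q|>1/2$ on the annulus $1/2\le|y-x|/\rho(x)\le3/2$, and $q$ has winding number $1$ there.

(b) If $|q|>1/2$ on $B(x,R\varepsilon)$, then $x$ is $\delta$-flat.

To see this, note that counterexamples with $R\to\infty$ and $\varepsilon\to0$ would form a quiet sequence. In case (a), the limit pattern has a pole within $1/4$ of the origin, and Lemma 2 gives the conclusion. In case (b), it has no pole, since a pole forces a zero of $q$. It then consists of parallel lines. The condition on $v$ holds because $f$ traverses these lines monotonically and leaves $B(x,\rho(x))$ within time $M\varepsilon$.

By (C.1), the points that are not calm lie in a union $U$ of boundedly many open discs of radius $O(\varepsilon)$. Choose a maximal disjoint family of closed discs $\bar B(z,0.6\rho(z))$ with $z$ calm and $|q(z)|\le1/2$. By (a), their interiors contain every such point $z$.

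Add to $U$ the boundedly many discs of this family that meet $\bar U$. The boundary of the enlarged set has length $O(\varepsilon)$, and $|q|\ge1/2$ on it. So the winding number of $q$ along it is bounded. Each remaining disc has winding number $1$, and the winding number on $|x|=2$ is $2$. Hence the number of remaining discs is bounded. Enlarging all the radii by $R\varepsilon$ and applying (b) completes the proof. □

**The Phase.** Near a $\delta$-flat point, with $\delta$ small, choose a branch of $\nu=\sqrt{q/|q|}$. With $c(x)=\cos(\pi\bar u(x)/\rho(x))$, put
$$\zeta(x)=c(x)+\frac i2\Big[c\big(x-\tfrac12\rho\nu\big)-c\big(x+\tfrac12\rho\nu\big)\Big],\qquad\varphi=\frac{\arg\zeta}{\pi}.$$
For exact lines $\{\ell\in2\mathbb Z\}$, where $\ell$ is affine with gradient $\nu/\rho$, this gives $\zeta=e^{i\pi\ell}$. Reversing $\nu$ conjugates $\zeta$. So $(\nu,\varphi)$ is locally defined up to a common sign and the addition of an even integer to $\varphi$.

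If $x$ is $\delta$-flat, then on $B(x,\rho(x)/(2\delta))$ the phase $\varphi$ is within $O(\delta+\varepsilon/\delta)$ of the corresponding affine function. In particular, for small $\varepsilon$,
$$\Big|\varphi(y)-\varphi(x)-\frac{\langle\nu(x),y-x\rangle}{\rho(x)}\Big|\le C\delta\quad\text{for }|y-x|\le2\rho(x), \tag{C.2}$$
and $\varphi(x)$ is within $C\delta$ of $2\mathbb Z$ if $x\in G$. Fix a small $\delta_0$ with $C\delta_0\le1/10$. Let $\Omega_\varepsilon$ be $B(0,2)$ minus the discs that Lemma 5 provides for $\delta_0$.

We examine the phase in coordinates $x=x_\varepsilon+s_\varepsilon y$, in two cases:

- $x_\varepsilon=0$ and $s_\varepsilon=1$. Here we put $\tilde w=w$.
- $x_\varepsilon\to x_0$ and $\varepsilon\ll s_\varepsilon\to0$. Here we put $\tilde w\equiv w(x_0)$.

**Lemma 6.** *Let $V$ be an open set whose compact subsets eventually correspond to subsets of $\Omega_\varepsilon$. Along a subsequence, suitably normalized local branches of $(\varepsilon/s_\varepsilon)\varphi$ converge locally uniformly in $V$ to $C^1$ functions $\Phi$. Furthermore:*

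1. *$|\nabla\Phi|=\tilde w$, and the gradient lines of $\Phi$ are geodesics of the metric $\tilde w|dy|$.*
2. *$\nu\to\nabla\Phi/\tilde w$ locally in measure.*
3. *On any circle in $V$, the winding number of $q$ eventually equals that of $(\nabla\Phi)^2$.*

**Proof.** Compactness follows from (C.2) with $\delta_0$. For each $\delta$, the points that are not $\delta$-flat lie in boundedly many discs of vanishing rescaled radius. Summing (C.2) along segments therefore gives $|\nabla\Phi|\le\tilde w$.

Starting from any point, iterate $x\mapsto x+\rho(x)\nu(x)$. Each step raises $\varphi$ by at least $9/10$, and by $1+O(\delta)$ at $\delta$-flat points. Only boundedly many steps start in the exceptional discs, since $\varphi$ has bounded oscillation on each. The same holds in the direction $-\nu$.

In the limit, every $y$ is thus an interior point of a path along which $\Phi$ increases by the length of the path in the metric $\tilde w|dy|$. Such a path is locally minimizing, hence a geodesic. Take nearby points $a$ and $b$ on it, before and after $y$. With $d_{\tilde w}$ the geodesic distance,
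$$\Phi(b)-d_{\tilde w}(b,\cdot)\le\Phi\le\Phi(a)+d_{\tilde w}(a,\cdot),$$
and equality holds at $y$. So $\Phi$ is differentiable at $y$, with gradient of length $\tilde w$ tangent to the geodesic. Limits of these geodesics have the same property, so $\nabla\Phi$ is continuous. This proves part 1.

By (C.2), $\nu$ converges weakly to $\nabla\Phi/\tilde w$. Both fields have unit length, which gives part 2.

For part 3, let $\delta_\varepsilon\to0$ slowly. By Lemma 5, a change of the radius by $o(1)$ makes every point of the circle $\delta_\varepsilon$-flat. This does not change the winding number. Put
$$g_t(x)=\int_{|z|\le1}\varphi(x+tz)\,z\,dz ,$$
where $dz$ is area measure. The square $g_t^2$ does not depend on the branch. For $t=\rho(x)$, it has the winding number of $q$, by (C.2). For $t=\theta_\varepsilon s_\varepsilon$, with $\theta_\varepsilon\to0$ slowly, it has that of $(\nabla\Phi)^2$.

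It remains to show that $g_t(x)\ne0$ for intermediate $t$. Consider a sequence of zeros. If $t/\varepsilon$ is bounded, $\varphi$ is asymptotically affine and nonconstant on $B(x,t)$, a contradiction. If $t/\varepsilon\to\infty$, apply part 1 at scale $t$, with $V=\mathbb R^2$. The gradient lines of the limit are disjoint full lines, so it is again affine and nonconstant. This is also a contradiction. □

We now prove part 3 of the theorem. Pass to a subsequence on which the discs removed to form $\Omega_\varepsilon$ are contained in discs $B_1,\dots,B_K$ of radius $O(\varepsilon)$, whose centers converge and are at mutual distances $\gg\varepsilon$. Let $S\subset D$ consist of the limits of the centers and the origin.

**Step 1: The limiting stripes are circles.** Apply Lemma 6 at scale $1$ in $B(0,2)\setminus S$. Outside $D$, the limiting field is radial. Radial lines are geodesics, so the field remains radial along every ray from the origin that misses $S\setminus\{0\}$. By continuity it is radial everywhere. Thus $\Phi=\pm\psi(|x|)$ up to a constant, and $q$ eventually has winding number $2$ on each centered circle that misses $S$.

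**Step 2: Defects away from the center have winding number zero.** Apply Lemma 6 about the center of $B_k$, at a vanishing scale much larger than $\varepsilon$ and much smaller than the distances between centers. The limit is a continuous line field on $\mathbb R^2\setminus\{0\}$ with straight trajectories.

The trajectories that do not end at $0$ are full lines, so they share one direction $n$. On each of the two unit semicircles between $n$ and $-n$, the field is therefore either radial or constant. Hence the winding number of $q$ about $B_k$ is $0$, $1$, or $2$. By Step 1, these numbers sum to zero over the discs that do not tend to the origin. So each of them is zero.

**Step 3: The spiral equation.** Let $0=a_0<\dots<a_n=1$ be the moduli of the points of $S$, together with $1$. Fix an annulus $A=\{a\le|x|\le b\}$ with $a_{j-1}<a<b<a_j$.

By Steps 1 and 2, $\nu$ has a single-valued branch on $\{a\le|x|\le3/2\}\setminus\bigcup B_k$. We choose it to point outward in the limit. Then $\zeta$ is single valued there. It is constant on $|x|=3/2$ by symmetry, and its winding number on each $\partial B_k$ is bounded, by (C.2). So its winding number around $A$ is bounded. Along a subsequence this is a fixed integer $m_j$, independent of the choice of $a$ and $b$.

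In polar coordinates, $\varphi-m_j\alpha/\pi$ is periodic in $\alpha$. By Step 1, uniformly on the universal cover of $A$,
$$\varepsilon\varphi=\psi(r)+\frac{\varepsilon m_j\alpha}{\pi}+\text{const}+o(1).$$
Along an arc of $f$ in $A$, the phase stays within $1/10$ of a single even integer. Writing $f=re^{i\alpha}$, we conclude that, uniformly over such arcs,
$$\psi(r(t))+\frac{\varepsilon m_j}{\pi}\,\alpha(t)=\text{const}+o(1). \tag{C.3}$$

**Step 4: The curve circles at full speed.** Put $\tau(x)=ix/|x|$, and consider the measures
$$\mu_\varepsilon(B)=2\varepsilon\int_{\{t\le L:\,f(t)\in B\}}|\langle v(t),\tau(f(t))\rangle|\,dt,\qquad\bar\mu_\varepsilon(B)=2\varepsilon\,\big|\{t\le L:f(t)\in B\}\big| .$$
By (C.1), Lemma 5, and Step 1, we can discard from $D$ a set of area $o(1)$ so that every sequence of remaining points is quiet, with limit patterns made of lines parallel to $\tau$.

By Lemma 3, $f$ traverses each of these lines. The integral of $v$ over a passage differs from the displacement of $f$ by $O(\varepsilon)$. Summing over the chords of a disc gives, at such points,
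$$\mu_\varepsilon(B(x,R\varepsilon))\ge\big(1-C/R-o(1)\big)\,w(x)\,\pi R^2\varepsilon^2 .$$
Average over $x$ and let $R\to\infty$. Every weak limit of $\mu_\varepsilon$ then dominates $1_Dw\,dx$. But $\mu_\varepsilon\le\bar\mu_\varepsilon$, and $\bar\mu_\varepsilon$ has total mass $W$. Therefore
$$\bar\mu_\varepsilon\to1_Dw\,dx,\qquad\int_0^L\big(1-|\langle v,\tau(f)\rangle|\big)\,dt=o(L). \tag{C.4}$$

Along an arc in $A$, flatness shows that $\langle v,i\nu(f)\rangle$ never vanishes. Let $\sigma$ be its sign on that arc. The field $i\nu$ tends to $\tau$ in measure, and it is nearly constant at scale $\varepsilon$ outside boundedly many discs. By the local length bound, $i\nu(f)-\tau(f)$ therefore tends to zero in mean along the curve in $A$.

With (C.4), it follows that $v-\sigma\tau(f)$ tends to zero in mean. Since $v$ is an average of the unit vectors $f'$, the same holds for $f'$:
$$\int_{\{t:\,f(t)\in A\}}|f'-\sigma\tau(f)|\,dt=o(L). \tag{C.5}$$

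**Step 5: The limit.** By (C.5), $\alpha'=\sigma/r$ on arcs in $A$, up to an error whose absolute value has integral $o(L)$. Insert this in (C.3), set $t=Ls$, and use $\varepsilon L=W/2$. Then $r$ satisfies the integrated form of
$$w(r)\frac{dr}{ds}=-\frac{\sigma m_jW}{2\pi r}$$
with error $o(1)$. Since $F'(r)=2\pi rw(r)/W$, Gronwall's inequality shows that $h_L(s)=F(|f(Ls)|)$ is within $o(1)$ of an affine function of slope $-\sigma m_j$ on each such arc.

The annuli can be chosen to omit a range of values of $F$ of arbitrarily small length. Hence the functions $h_L$ are asymptotically equicontinuous, and a subsequence converges uniformly to a continuous $h$. By (C.4), $h$ preserves Lebesgue measure.

On each component of $\{s:F(a_{j-1})<h(s)<F(a_j)\}$, the function $h$ is affine with slope $\pm m_j$. Preservation of measure forces $m_j\ne0$, so the slope determines $\sigma$ on the component. Each component that contains neither $0$ nor $1$ has length $(F(a_j)-F(a_{j-1}))/|m_j|$. There are therefore finitely many components. Their complement has measure zero, so it is finite. Together with (C.5), this proves part 3. □
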